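# The Stein Phenomenon in Diffusion LMS: A Leaky Zero Attractor with No Steady-State Loss at Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Leakage and zero attraction lower the steady-state mean-square deviation (MSD) of the diffusion least-mean-square (DLMS) algorithm on some systems and raise it on others. This paper shows that the loss can be avoided. For $M\ge3$ taps, we construct a memoryless attractor whose steady-state MSD is strictly below that of DLMS at every node and for every unknown system. This holds at all step-sizes below a threshold that is not explicit but does not depend on the system. Without knowing the sparsity $s$, the same attractor multiplies the MSD by $O((1+s\ln M)/M)$ uniformly over $s$-sparse systems, and by at most $(s+12)/M$ in the small-step limit for each fixed one. We assume Gaussian noise of known effective level, weakly dependent regressors, and a matching condition that holds when the nodes share an input spectrum up to scale. Colored tapped-delay-line inputs are allowed. For independent white Gaussian regressors, we also prove that a scalar variable leak lowers the network MSD on every system, at each step-size for which DLMS is fourth-moment stable. Conversely, among nonzero bounded gradient attractors acting at the scale of the weight noise, every entrywise one loses on some system at small step-sizes, and so does every one with $M\le2$.

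## I. INTRODUCTION

In diffusion adaptation, the nodes of a network estimate a common parameter vector by alternating local LMS updates with averaging over neighbors [2], [3]. Two modifications of the update are widely used. A leak pulls the whole weight vector toward the origin. A zero attractor pulls individual taps toward zero, which is useful for sparse systems [4]–[6].

Shi and Zhao [1] combined the two in the leaky zero attracting DLMS algorithm and its reweighted version. Their experiments show gains on highly sparse systems, and a deterioration as the number of active taps grows. They propose a time-varying leaky factor as future work. The same difficulty appears in the theory of zero attraction, where the parameter ranges that guarantee a gain depend on the unknown system [4]–[6]. Existing remedies vary the leak by an error-based rule [7], run two filters in parallel [8], or adapt a separate output gain [9].

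This raises a basic question. *Can one fixed attractor obtain the benefit of sparsity and still beat DLMS on every system?*

For a single Gaussian observation, such a uniform improvement is Stein's phenomenon [10]. Stein [11] and Brown [12] connected it with superharmonic functions and diffusions. George [13] showed that one can shrink toward many subspaces at once, and Zhou and Hwang [14] combined uniform improvement with thresholding. James–Stein rules have also been applied to state filters [15] and to stochastic gradients [16]. These results do not describe the steady state of an attractor inside the LMS loop, where every correction changes the law of all later iterates. Diffusion approximations [17]–[19] do not settle the question either. On large dense systems the available gain is of order $\mu^2/\|w_o\|^2$, far below their approximation error.

We answer the question affirmatively. The main contributions are the following, under Assumptions 1–3 of Section III.

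1. For $M\ge3$, we turn any finite family of subspace models of codimension at least three into an attractor. For all small step-sizes, it strictly improves the steady-state MSD on every system and satisfies an oracle inequality (Theorem 2). The sparse case is a leak with one variable factor per tap.
2. For independent white Gaussian regressors and $M\ge3$, a uniform improvement exists at every fourth-moment stable step-size (Theorem 3).
3. In the small-step limit, no bounded entrywise attractor of the form (3) below gives a uniform improvement. If it multiplies the MSD of the zero system by a small factor $\delta$, then it multiplies that of some other system by at least $(\frac12-o(1))\ln(1/\delta)$ (Theorem 4).

The Gaussian weight-error assumption and the factorization approximations of [1] are not used. Our potential is a multiple-shrinkage mixture in the sense of [13], and the oracle inequality has the form familiar from [20]. The new element is the comparison with DLMS inside the feedback loop, with an error that is small relative to the vanishing gain.

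Section II presents the algorithms. Section III analyzes them, and Section IV concludes. The averaging arguments are in the appendices.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^q}=(E\|X\|^q)^{1/q}$. The symbols $\otimes$, $\mathrm{col}\{\cdot\}$ and $\Delta$ denote the Kronecker product, stacking over nodes, and the Laplacian. A vector is $s$-sparse if it has at most $s$ nonzero entries. Positive constants $c,C$ may change from line to line and never depend on $w_o$.

## II. PROPOSED ALGORITHMS

Node $k\in\{1,\dots,N\}$ observes a row regressor $u_{k,i}$ of length $M$ and

$$d_k(i)=u_{k,i}w_o+v_k(i),\tag{1}$$

where the noise has variance $\sigma_{v,k}^2>0$. The combination matrix $A=[a_{l,k}]$ is nonnegative and primitive, with columns summing to one. Let $p$ be the probability vector with $Ap=p$. With $R_k=E[u_{k,i}^Tu_{k,i}]$, define

$$R=\sum_kp_kR_k,\qquad T=\frac{\sum_kp_k^2\sigma_{v,k}^2\mathrm{Tr}(R_k)}{2\,\mathrm{Tr}(R)},\qquad \ell=\sqrt{\mu T}.\tag{2}$$

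Here $\mu$ is the step-size, and $\ell$ is the steady-state fluctuation of one tap. For a single filter, $T=\sigma_v^2/2$.

We study the adapt-then-combine recursion

$$\begin{cases}\varphi_{k,i}=w_{k,i-1}+\mu u_{k,i}^T\big(d_k(i)-u_{k,i}w_{k,i-1}\big)+\mu\ell K_{k,i}\nabla f(w_{k,i-1}/\ell)\\[2pt] w_{k,i}=\sum_la_{l,k}\varphi_{l,i}\end{cases}\tag{3}$$

with arbitrary deterministic initial weights. Either $K_{k,i}=R$ throughout, or $K_{k,i}=u_{k,i}^Tu_{k,i}$ throughout. All results about (3) hold for both choices.

We call $f$ *regular* if it is Lipschitz and $\nabla f$ is a bounded Borel version of its gradient that is continuous almost everywhere. The choice $f=0$ gives DLMS. For white inputs and $K_{k,i}=R$, the choices $f=-c\|x\|_1$ and $f=-c\sum_j\ln(1+\varepsilon|x_j|)$ give the two zero attractors of [1], scaled to act on the weight noise.

### A. THE POTENTIAL OF A FAMILY OF MODELS

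Let $\mathcal V$ be a finite nonempty family of subspaces of $\mathbb R^M$, with codimensions $d_V\ge3$ and weights $\omega_V>0$. We propose $f=\ln\Pi$, where

$$\Pi(x)=\sum_{V\in\mathcal V}\omega_V\int_0^\infty\tau^{1/4-d_V/2}\exp\Big(-\frac{M^{-1}+\mathrm{dist}(x,V)^2}{2\tau}\Big)d\tau .\tag{4}$$

Define the description lengths $L_V$ by

$$n_d=\int_0^\infty\frac{\tau^{1/4}\,d\tau}{(1+\tau)^{d/2}},\qquad e^{-L_V}=\frac{\omega_Vn_{d_V}2^{\dim V/2}}{\sum_{V'}\omega_{V'}n_{d_{V'}}2^{\dim V'/2}}.\tag{5}$$

Any lengths with $\sum_Ve^{-L_V}=1$ can be obtained by choosing the weights.

If the only model is $V=\{0\}$, the attractor is a scalar variable leak:

$$\ell\nabla f(w/\ell)=-\frac{(M-5/2)\mu T}{\mu T/M+\|w\|^2}\,w.\tag{6}$$

### B. THE SLZA-DLMS ALGORITHM

For sparse systems, let $V_S$ consist of the vectors supported in $S$. Use all sets with $|S|\le M-3$, with weights $\omega^{|S|}$ for $\omega=1/(6M)$. Writing $b_j=\tau^{-1/2}e^{-x_j^2/(2\tau)}$, we get

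$$\Pi(x)=\int_0^\infty\tau^{1/4}e^{-1/(2M\tau)}W\,d\tau,\qquad W=\sum_{|S|\le M-3}\omega^{|S|}\prod_{j\notin S}b_j.\tag{7}$$

Hence $\nabla f(x)=-\Gamma(x)x$, where $\Gamma$ is diagonal with positive entries

$$\gamma_j(x)=\frac1{\Pi(x)}\int_0^\infty\tau^{-3/4}e^{-1/(2M\tau)}\,b_j\frac{\partial W}{\partial b_j}\,d\tau .$$

We call the result the Stein leaky zero attracting DLMS (SLZA-DLMS) algorithm. With $K_{k,i}=u_{k,i}^Tu_{k,i}$, its adaptation stage is

$$\varphi_{k,i}=w_{k,i-1}+\mu u_{k,i}^T\Big(d_k(i)-u_{k,i}\big[I+\Gamma(w_{k,i-1}/\ell)\big]w_{k,i-1}\Big).\tag{8}$$

**Remark 1.** The only statistical parameter in (8) is the scalar $T$. Each leaky factor depends on all the taps of the local estimate. Theorem 4 explains why such coupling is needed.

## III. PERFORMANCE ANALYSIS

We use the following assumptions.

**Assumption 1.** The joint regressor process, indexed by $i\in\mathbb Z$, is stationary and ergodic with finite moments of all orders, and $R>0$. There are $\nu\ge1$ and $n_0$ such that, for every $n\ge n_0$, nonnegative functions $F_j$ of the regressors in successive time blocks of length $n$ satisfy

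$$E\prod_jF_j\le\prod_j\|F_j\|_{L^\nu}.\tag{9}$$

**Assumption 2.** The noises are zero-mean Gaussian, independent over time and nodes, and independent of the regressors.

**Assumption 3.** $\sum_kp_k^2\sigma_{v,k}^2R_k=2TR$.

**Remark 2.** Assumption 3 holds if the $R_k$ are proportional to each other. This includes any single filter and the white-input model analyzed in [1]. It also holds for arbitrary $R_k$ if $p_k\sigma_{v,k}^2$ is constant.

Inequality (9) holds for temporally independent regressors. It also holds for tapped delay lines fed by independent stationary Gaussian inputs with spectral densities in $[s_-,s_+]\subset(0,\infty)$, such as the autoregressive input of [1]. Indeed, if centered jointly Gaussian vectors $X_j$ have joint covariance at most $\kappa\,\mathrm{diag}\{\mathrm{Cov}X_j\}$, then $E\prod F_j(X_j)\le\prod\|F_j(X_j)\|_{L^\kappa}$ [21, Theorem 1]. Apply this with $\kappa=s_+/s_-$ to the even and odd blocks separately. The Cauchy–Schwarz inequality then gives (9) with $n_0=M$ and $\nu=2\kappa$.

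Define

$$\mathrm{MSD}_k(w_o)=\limsup_{i\to\infty}E\|w_{k,i}-w_o\|^2,$$

and let $\mathrm{MSD}_k^0$ be its value for DLMS with the same step-size.

### A. STABILITY AND TRANSIENT BEHAVIOR

Put $\mathcal A=A^T\otimes I_M$ and $U_i=\mathrm{diag}\{u_{k,i}^Tu_{k,i}\}$. Define

$$\Phi_{i,t}=\mathcal A(I-\mu U_i)\cdots\mathcal A(I-\mu U_{t+1}),\qquad\Phi_{i,i}=I.$$

**Lemma 1.** *Under Assumption 1, for each $q<\infty$ there are $c,C>0$ such that $\|\Phi_{n,0}\|_{L^q}\le Ce^{-c\mu n}$ for all $n$ and all small $\mu$. For each $\tau>0$,*

$$\Phi_{\lfloor\tau/\mu\rfloor,0}\to(\mathbf 1p^T)\otimes e^{-\tau R}\quad\text{in }L^q\text{ as }\mu\to0.$$

The proof is in Appendix A. Normalize the variables by

$$\theta=w_o/\ell,\qquad x_{k,i}=(w_{k,i}-w_o)/\ell,\qquad G(x)=\nabla f(\theta+x).$$

For a map $F:\mathbb R^M\to\mathbb R^M$, set

$$x_i^0=\sqrt{\frac\mu T}\sum_{t\le i}\Phi_{i,t}\mathcal A\,\mathrm{col}\{u_{l,t}^Tv_l(t)\},\qquad \mathcal S_i[F]=\mu\sum_{t=1}^i\Phi_{i,t}\mathcal A\,\mathrm{col}\{K_{l,t}F(x_{l,t-1})\}.$$

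The process $x^0$ is the stationary error of DLMS. Thus $\mathrm{MSD}_k^0=\ell^2E\|x^0_{k,i}\|^2$ does not depend on $w_o$. Iterating (3) gives

$$x_i=x_i^0+\mathcal S_i[G]+\Phi_{i,0}(x_0-x_0^0).\tag{10}$$

Given the regressors, $x_i^0$ is Gaussian. Lemma 1 and Hölder's inequality therefore bound $x_i^0$ and $\mathcal S_i[G]$ in $L^q$, uniformly in $\theta$, $i$ and small $\mu$. In particular, if $w^0_{k,i}$ is the DLMS estimate with the same data and initial weights, then

$$\sup_iE\|w_{k,i}-w^0_{k,i}\|^2\le C\mu.\tag{11}$$

So the attractor preserves the learning curve of DLMS until the MSD is of order $\mu$.

We use only moments up to an order depending on $M$. For steady-state statements we may restart the clock after the initial error has decayed. We therefore assume that $\sup_{i\ge0}\|x_i\|_{L^q}\le C$.

Let $\epsilon_n=\|\Phi_{n,0}\mathcal A-(\mathbf 1p^T)\otimes e^{-\mu nR}\|_{L^q}$. Lemma 1 and dominated convergence give $\mu\sum_n(\epsilon_n+\epsilon_n^2)\to0$. Consequently, uniformly in $i$ and over maps $F$ with a common polynomial bound,

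$$x^0_{k,i}=y_i+o(1),\qquad y_i=\sqrt{\frac\mu T}\sum_{t\le i}e^{-\mu(i-t)R}\sum_lp_lu_{l,t}^Tv_l(t),\tag{12}$$

$$\mathcal S_{k,i}[F]=\mu\sum_{t=1}^ie^{-\mu(i-t)R}\sum_lp_lK_{l,t}F(x_{l,t-1})+o(1).\tag{13}$$

The remainders tend to zero in $L^q$ as $\mu\to0$. The process $y$ is stationary, and $\|y_i-y_j\|_{L^q}\le C\sqrt{\mu|i-j|}$.

The next lemma lets us replace fast random coefficients by their means.

**Lemma 2.** *Let $\xi_t$ be a zero-mean stationary ergodic scalar sequence in $L^4$. Let $Z_t$, depending on $\mu$, satisfy $\mu\sum_t\|Z_t\|_{L^4}\le C$ and $\mu\sum_t\|Z_{t+1}-Z_t\|_{L^4}\to0$. Then $\mu\sum_t\xi_tZ_t\to0$ in $L^2$.*

*Proof.* Replacing $\xi_t$ by $n^{-1}\sum_{j<n}\xi_{t+j}$ changes the sum by at most $n\|\xi_0\|_{L^4}\,\mu\sum_t\|Z_{t+1}-Z_t\|_{L^4}$ in $L^2$. The new sum has norm at most $C\|n^{-1}\sum_{j<n}\xi_j\|_{L^4}$. Let $\mu\to0$, and then let $n\to\infty$ using the ergodic theorem. ∎

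In particular, Lemma 2 and Assumption 3 show that the conditional covariance of $y_0$ tends to $\int_0^\infty2Re^{-2\tau R}d\tau=I$. Hence $y_0$ converges in law to $N(0,I)$.

### B. STEADY STATE PERFORMANCE

Let $P_\theta$ be the probability law with density $e^{f(x)-\|x-\theta\|^2/2}/m(\theta)$, where $m(\theta)$ is the normalizing integral. Differentiating $m$ twice gives

$$\mathcal R(\theta):=\int\|x-\theta\|^2\,dP_\theta(x)=M+\frac{\Delta m(\theta)}{m(\theta)}.\tag{14}$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $f$ be regular. For each node $k$ and each $\theta$,*

$$\lim_{\mu\to0}\frac{\mathrm{MSD}_k(\ell\theta)}{\mu T}=\mathcal R(\theta).$$

*The convergence is uniform in $\theta$ if $\nabla f$ is Lipschitz. In particular, $\mathrm{MSD}^0_k/(\mu T)\to M$.*

The proof follows the classical weak convergence method [17] and is given in Appendix B. By (14), an attractor never loses to first order in $\mu$ exactly when $\Delta m\le0$ everywhere.

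### C. UNIFORM IMPROVEMENT OVER DLMS

Put $r_V(x)=(M^{-1}+\mathrm{dist}(x,V)^2)^{1/2}$ and $\alpha_V=d_V-5/2$. Evaluating the integrals in (4) gives $\Pi=\sum_Vc_Vr_V^{-\alpha_V}$ with $c_V>0$. Define

$$\Lambda=\frac1\Pi\sum_Vc_Vr_V^{-\alpha_V-2},\qquad 0<\Lambda\le M.$$

**Theorem 2.** *Let $M\ge3$, let Assumptions 1–3 hold, and let $f=\ln\Pi$ be given by (4). There are $c_0>0$ and $\mu_0>0$, independent of $w_o$, such that for all $0<\mu\le\mu_0$, all $w_o\in\mathbb R^M$ and all nodes $k$,*

$$\mathrm{MSD}_k(w_o)\le\mathrm{MSD}_k^0-c_0\,\mu T\,\Lambda(w_o/\ell)<\mathrm{MSD}_k^0,\tag{15}$$

$$\mathrm{MSD}_k(w_o)\le\min_{V\in\mathcal V}\Big\{2\,\mathrm{dist}(w_o,V)^2+\mu T\big(8+(\ln4)\dim V+4L_V\big)\Big\}.\tag{16}$$

*Proof of (15).* We first collect the properties of the potential. Direct differentiation gives

$$\Delta r_V^{-\alpha_V}\le-\alpha_V(d_V-\alpha_V-2)\,r_V^{-\alpha_V-2}\le-\tfrac14r_V^{-\alpha_V-2}.$$

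It also gives $\|\nabla^jr_V^{-\alpha_V}\|\le Cr_V^{-\alpha_V-j}$ for $j=1,2$. Each $r_V$ is 1-Lipschitz and at least $M^{-1/2}$. Summing over $V$, with the Cauchy–Schwarz inequality for the gradient, we obtain

$$\begin{gathered}\Delta f+\|\nabla f\|^2=\frac{\Delta\Pi}{\Pi}\le-\frac\Lambda4,\qquad\|\nabla f\|^2+\|\nabla^2f\|\le C\Lambda,\\ \Lambda(x+z)\le\Lambda(x)\big(1+\sqrt M\|z\|\big)^{2M}.\end{gathered}\tag{17}$$

In particular, $f$ is regular and $\nabla f$ is Lipschitz.

Let $Y\sim N(0,I)$. Since $f$ is Lipschitz, both $P_\theta$ and the law of $\theta+Y$ give mass at least $c$ to the unit ball around $\theta$. On that ball $\Lambda\ge c\Lambda(\theta)$. Integration by parts in (14) now gives a constant $c_0>0$ such that

$$\mathcal R(\theta)-M=\int\frac{\Delta\Pi}\Pi\,dP_\theta\le-2c_0\Lambda(\theta),\qquad E\,\frac{\Delta\Pi}{\Pi}(\theta+Y)\le-2c_0\Lambda(\theta).\tag{18}$$

Suppose that (15) fails along a sequence of systems and step-sizes $\mu\to0$. Pass to a subsequence on which $k$ is fixed and $\lambda=\Lambda(\theta)$ converges. If its limit is positive, Theorem 1 and the first inequality in (18) give a contradiction.

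It remains to treat $\lambda\to0$, where we need an error of order $o(\lambda)$. Write

$$G(x)=G(0)+\lambda h(x).$$

By (17), $\|G(0)\|\le C\sqrt\lambda$ and

$$\|h(x)\|+\|\nabla h(x)\|\le C(1+\|x\|)^{2M+1}.\tag{19}$$

Choose $i$ so that $E\|x_{k,i}\|^2$ is within $\lambda^2$ of its limit superior, and so large that $\mu i\to\infty$ and the last term of (10) is $O(\lambda^2)$ in $L^2$.

The vector $\mathcal S_{k,i}[G(0)]$ depends only on the regressors, whereas $x^0_{k,i}$ has conditional mean zero given the regressors. Their inner product has size $\sqrt\lambda$, but its expectation is exactly zero. Squaring (10) therefore yields

$$\frac{\mathrm{MSD}_k-\mathrm{MSD}_k^0}{\mu T}=E\|\mathcal S_{k,i}[G(0)]\|^2+2\lambda E\big[(x^0_{k,i})^T\mathcal S_{k,i}[h]\big]+O(\lambda^{3/2}).\tag{20}$$

We have $\mathcal S_t[G]=O(\sqrt\lambda)$ in $L^q$, so $x_{l,t}=y_t+o(1)$ for $t\ge i/2$. Earlier times have vanishing total weight in (13). By (19), we may thus replace $x_{l,t-1}$ by $y_{t-1}$ there. Lemma 2 then replaces $\sum_lp_lK_{l,t}$ by $R$. In $L^2$, this gives

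$$\mathcal S_{k,i}[G(0)]=G(0)+o(\sqrt\lambda),\qquad\mathcal S_{k,i}[h]=\mu\sum_{t=1}^ie^{-\mu(i-t)R}R\,h(y_{t-1})+o(1).$$

Given the regressors and the noise up to time $t-1$, the mean of $y_i$ is $e^{-\mu(i-t+1)R}y_{t-1}$. Also, $2\mu\sum_{n<i}e^{-\mu(2n+1)R}R\to I$. By (12) and stationarity,

$$2E\big[(x^0_{k,i})^T\mathcal S_{k,i}[h]\big]=E[y_0^Th(y_0)]+o(1)=E[Y^Th(Y)]+o(1).$$

The last step uses the convergence in law of $y_0$, its moment bounds, and the equicontinuity in (19). Gaussian integration by parts gives $\lambda E[Y^Th(Y)]=E\Delta f(\theta+Y)$. Finally, $\|G(0)\|^2=E\|\nabla f(\theta+Y)\|^2+O(\lambda^{3/2})$.

The right side of (20) is therefore

$$E\big[(\Delta f+\|\nabla f\|^2)(\theta+Y)\big]+o(\lambda)\le-2c_0\lambda+o(\lambda).$$

This contradicts the failure of (15). ∎

*Proof of (16).* Put $Z_t=(2\pi)^{-M/2}\int\Pi(x)e^{-t\|x-\theta\|^2/2}dx$ and $\delta_V=\mathrm{dist}(\theta,V)$. Jensen's inequality gives $\mathcal R(\theta)\le4\ln(Z_{1/2}/Z_1)$. Integrating (4) over $x$, we find

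$$Z_t=\sum_V\omega_Vt^{-\dim V/2}\int_0^\infty\frac{\tau^{1/4}e^{-1/(2M\tau)}}{(1+t\tau)^{d_V/2}}\exp\Big(-\frac{t\delta_V^2}{2(1+t\tau)}\Big)d\tau .$$

Dropping the exponentials gives

$$Z_{1/2}\le2^{5/4}\sum_V\omega_Vn_{d_V}2^{\dim V/2}.$$

Under the density $\tau^{1/4}(1+\tau)^{-d/2}/n_d$, the mean of $1/\tau$ is $2d-5\le2M$. A second use of Jensen's inequality gives $Z_1\ge\omega_Vn_{d_V}e^{-1-\delta_V^2/2}$ for every $V$. Hence

$$\mathcal R(\theta)\le2\delta_V^2+(\ln4)\dim V+4L_V+4+5\ln2 .\tag{21}$$

Since $4+5\ln2<8$, the uniform convergence in Theorem 1 proves (16) for small $\mu$. ∎

**Corollary 1.** *Let $M\ge3$ and let Assumptions 1–3 hold. For $\mu\le\mu_0$, SLZA-DLMS has strictly smaller steady-state MSD than DLMS at every node and on every system. For every $w_o$ and every $S$ with $|S|\le M-3$,*

$$\mathrm{MSD}_k(w_o)\le2\sum_{j\notin S}w_o(j)^2+\mu T\big(12+4|S|\ln(6M)\big).\tag{22}$$

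*For every fixed $s$-sparse $w_o$,*

$$\limsup_{\mu\to0}\frac{\mathrm{MSD}_k(w_o)}{\mathrm{MSD}_k^0}\le\frac{s+12}{M}.\tag{23}$$

*Proof.* The sequence $n_d$ is decreasing and log-convex. In terms of the beta function,

$$1\le \frac{n_d}{n_{d+1}}\le\frac{n_3}{n_4}=\frac{B(5/4,1/4)}{B(5/4,3/4)}<4.$$

The denominator in (5) is thus at most $n_M(1+4\sqrt2\,\omega)^M\le e\,n_M$. It follows that $L_{V_S}\le1+|S|\ln(6M/\sqrt2)$, and (16) gives (22).

If $s>M-3$, then (23) follows from (15). Otherwise let $S$ be the support of $w_o$. As $\mu\to0$, the terms of $\Pi(\theta+x)$ whose index sets do not contain $S$ tend boundedly to zero. The remaining terms depend only on $x_{S^c}$. Therefore $\mathcal R(\theta)\to|S|+\mathcal R'(0)$, where $\mathcal R'$ is the risk (14) of the remaining potential on $\mathbb R^{M-|S|}$. For that potential, the same calculation gives $L_{\{0\}}\le1$, and the derivation of (21) gives $\mathcal R'(0)<12$. Apply Theorem 1. ∎

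**Remark 3.** A filter that is told a support of size $s$ has limiting ratio $s/M$. Thus (23) is within twelve taps of the oracle, for every filter length.

**Remark 4.** The strict improvement needs only a lower bound on $T$. Running the algorithm with $\beta T$, where $0<\beta\le1$, replaces $f$ by $\beta f(\cdot/\sqrt\beta)$. The bounds (17) then hold with $\Lambda(\cdot/\sqrt\beta)$ and different constants, so the proof of (15) still applies.

### D. STEP-SIZES THAT ARE NOT SMALL

The next result adapts the perturbation argument of [10] to a fixed step-size.

**Theorem 3.** *Let $M\ge3$ and let Assumption 2 hold. Suppose that the regressors are independent over time and nodes, with $u_{k,i}^T\sim N(0,\sigma_{u,k}^2I)$ and $\sigma_{u,k}>0$. Fix any $\mu>0$ for which $E\|\Phi_{n,0}\|^4$ decays geometrically. Before each DLMS adaptation, let every node multiply its estimate $w$ by*

$$1-\frac{\epsilon}{b+\|w\|^2}.$$

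*For all sufficiently small $\epsilon>0$ and sufficiently large $b$, chosen independently of $w_o$, the steady-state network MSD is strictly smaller than that of DLMS for every $w_o$.*

*Proof.* Take $\epsilon\le1\le b$. Put $\eta(w)=w/(b+\|w\|^2)$, $\lambda=1/(b+\|w_o\|^2)$ and $J=\nabla\eta(w_o)$. Then $\|J\|\le\lambda$ and $\mathrm{Tr}(J)\ge(M-2)\lambda$. Moreover,

$$\begin{gathered}\|\eta(w_o+z)\|\le2\sqrt\lambda\,(1+\|z\|),\\ \|\eta(w_o+z)-\eta(w_o)-Jz\|\le C\lambda^{3/2}(1+\|z\|)^3.\end{gathered}\tag{24}$$

For $\|z\|\le\lambda^{-1/2}/2$, these follow from the definition and Taylor's formula. For larger $z$, they follow from $\|\eta\|\le1$.

Let $z_i=\mathrm{col}\{w_{k,i}-w_o\}$, let $z_i^0$ be the stationary DLMS error, and put $H_t=\mathrm{col}\{\eta(w_{k,t})\}$. Up to a term vanishing in $L^4$ as $i\to\infty$,

$$z_i=z_i^0-\epsilon\sum_{0\le t<i}\Phi_{i,t}H_t .$$

Here $\Phi_{i,t}$ is independent of $(H_t,z_t^0)$. Boundedness of $\eta$ gives $\limsup_i\|z_i\|_{L^4}\le C$. Then (24) gives $\limsup_i\|z_i-z_i^0\|_{L^4}\le C\epsilon\sqrt\lambda$. For large $t$, it follows that

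$$H_t=\mathbf 1\otimes\eta(w_o)+(I_N\otimes J)z_t^0+O(\lambda^{3/2})\quad\text{in }L^{4/3}.$$

By rotation invariance, $E[\Phi_{n,0}^T\Phi_{n,0}]=Q_n\otimes I$ and $E[z_t^0(z_t^0)^T]=\Sigma\otimes I$, with $Q_n,\Sigma\ge0$. The noise after time $t$ has mean zero, so

$$E[(z_i^0)^T\Phi_{i,t}H_t]=E[(z_t^0)^T(Q_{i-t}\otimes I)H_t].$$

Put $\kappa=\sum_{n\ge1}\mathrm{Tr}(Q_n\Sigma)$. Using $Ez_t^0=0$ and $\lambda\le1/b$, we obtain

$$\limsup_iE\|z_i\|^2-E\|z_0^0\|^2\le-\epsilon\lambda\big[2\kappa(M-2)-C\epsilon-Cb^{-1/2}\big].$$

Finally, $\Sigma\ne0$. Also $Q_1>0$, because every row of $A$ is nonzero and hence $\Phi_{1,0}z$ has positive variance for each $z\ne0$. Thus $\kappa>0$, and the bracket is positive for small $\epsilon$ and large $b$. ∎

### E. LIMITS OF ZERO ATTRACTION

We call $f$ *entrywise* if $f(x)=\sum_jf_1(x_j)$. The statements below concern $\mathcal R$. Under Assumptions 1–3, Theorem 1 transfers them to the recursion (3) as $\mu\to0$.

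**Theorem 4.** *Let $f$ be regular.*

*(a) If $f$ is nonconstant, and either $f$ is entrywise or $M\le2$, then $\mathcal R(\theta)>M$ for some $\theta$.*

*(b) If $f$ is entrywise, $\delta=\mathcal R(0)/M\le1$ and $H=\sup_\theta\mathcal R(\theta)/M$, then*

$$\ln(1/\delta)\le2H+3\sqrt H+2\ln H+14 .$$

*(c) For $1\le s<M$, the supremum of $\mathcal R$ over $s$-sparse vectors is at least $\frac s{30}\ln\frac M{4s}-\frac1{20}$.*

*Proof.* (a) For entrywise $f$, we have $\mathcal R(\theta)=\sum_j\mathcal R_1(\theta_j)$, where $\mathcal R_1$ is the one-dimensional risk. It therefore suffices to treat $M\le2$. If $\mathcal R\le M$ everywhere, then $m$ is positive and superharmonic by (14). Such functions are constant on the line and on the plane. Now

$$dP_\theta=e^{\theta^Tx-\psi(\theta)}dP_0,\qquad\psi(\theta)=\ln\int e^{\theta^Tx}dP_0=\frac{\|\theta\|^2}2+\ln\frac{m(\theta)}{m(0)}.$$

So $P_0$ would be standard normal, which forces $f$ to be constant.

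For the remaining parts, note that Jensen's inequality gives $\psi(\theta)\ge-\|\theta\|\sqrt{\mathcal R(0)}$.

(b) Work in one dimension. By (a), $H\ge1$, and we may assume $H<\infty$. Take $\theta=\sqrt H+2/\sqrt H$. By Markov's inequality, the interval $|x-\theta|\le\sqrt H+1/\sqrt H$ has $P_\theta$-probability at least $1-(1+1/H)^{-2}\ge3/(4H)$. On this interval, $x^2\ge1/H$ and $\theta x\le2H+13$. Since $\psi(\theta)\ge-3\sqrt H$,

$$\delta=\int x^2e^{\psi(\theta)-\theta x}dP_\theta\ge\frac3{4H^2}\,e^{-2H-3\sqrt H-13}.$$

(c) Let $H$ now denote the supremum in question, assumed finite. There are at least $(M/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$ [22, Lemma 10.12]. Scale their indicator vectors to norm $2\sqrt{2H}$. The balls of radius $\sqrt{2H}$ around these vectors are disjoint.

The ball around such a vector $\theta$ has $P_\theta$-probability at least $1/2$. On it, $\theta^Tx\le12H$, while $\psi(\theta)\ge-3H$. Each ball thus has $P_0$-probability at least $e^{-15H}/2$. Summing gives $(M/4s)^{s/2}\le2e^{15H}$. ∎

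**Remark 5.** For $s\le M^{1-a}$ with fixed $a>0$, part (c) shows that the order $s\ln M$ in (22) is optimal among all regular potentials, including those that lose on dense systems. In that range, uniform improvement over DLMS costs at most a constant factor in worst-case sparse performance.

### F. COMPUTATIONAL COMPLEXITY

The leak (6) and the leak of Theorem 3 cost $O(M)$ operations per node and iteration. In SLZA-DLMS, $W$ equals $\prod_j(\omega+b_j)$ with its terms of degree at most two in the $b_j$ removed. Thus $W$ and all its partial derivatives cost $O(M)$ operations for each $\tau$, and no enumeration of supports is needed. Our theorems assume that the one-dimensional integrals are evaluated exactly. The state and the communication are the same as for DLMS.

## IV. CONCLUSIONS

Under Assumptions 1–3, with at least three taps and a small step-size, zero attraction need not cost anything in steady state. A coupled variable leak improves on DLMS for every system and approaches the support oracle on fixed sparse ones. Within the class (3), entrywise attractors cannot give such a uniform improvement.

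The threshold $\mu_0$ depends on the filter length, the model family, the network and the data statistics, and we have not estimated it. The bound (11) also does not say how soon the improved steady state is reached. Quantitative answers to both questions for long filters remain open.

## APPENDIX A

*Proof of Lemma 1.* Use the inner product $\sum_kp_kz_k^Tz_k'$ on stacked vectors, whose norm is equivalent to the Euclidean one. Then $\mathcal J=(\mathbf 1p^T)\otimes I$ is the orthogonal projector onto consensus vectors. Moreover, $\mathcal A\mathcal J=\mathcal J\mathcal A=\mathcal J$ and $\|\mathcal A^j-\mathcal J\|\le C\zeta^j$ for some $\zeta<1$.

Put $\bar U_t=\sum_kp_ku_{k,t}^Tu_{k,t}$. By ergodicity, we can fix $n\ge n_0$ such that

$$\|\mathcal A^n-\mathcal J\|<1,\qquad E\,\lambda_{\min}\Big(\sum_{t=1}^n\bar U_t\Big)>0.$$

At $\mu=0$, the norm of $\Phi_{n,0}$ is one, and its leading left and right singular spaces are the consensus space. Its right derivative in $\mu$ is therefore $-\lambda_{\min}(\sum_{t=1}^n\bar U_t)$. The difference quotients of $\|\Phi_{n,0}\|^{q\nu}$ are dominated by a polynomial in the regressors. Hence $E\|\Phi_{n,0}\|^{q\nu}\le1-c\mu$ for small $\mu$.

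Submultiplicativity and (9) give exponential decay at multiples of $n$. Since $q$ is arbitrary, the Cauchy–Schwarz inequality handles an incomplete last block.

For the second assertion, fix $z$ and put $z_j=\Phi_{j,0}z$ and $\bar z_j=(p^T\otimes I)z_j$. We have

$$z_j=\mathcal A^jz-\mu\sum_{t=1}^j\mathcal A^{j-t+1}U_tz_{t-1}.$$

The first assertion gives $\|z_j-\mathcal Jz_j\|_{L^q}\le C(\zeta^j+\mu)$. Thus, for $j\le\tau/\mu$,

$$\bar z_j=\bar z_0-\mu\sum_{t=1}^j\bar U_t\bar z_{t-1}+O(\mu).$$

Lemma 2 replaces $\bar U_t$ by $R$ with an error $o(1)$ in $L^2$, uniformly in $j$. The discrete Gronwall inequality gives $\bar z_j=(I-\mu R)^j\bar z_0+o(1)$. The uniform higher moments upgrade this convergence to $L^q$. ∎

## APPENDIX B

*Proof of Theorem 1.* Take $\mu_n\to0$ and points $\theta_n$, which are constant for the pointwise assertion and arbitrary for the uniform one. Put $f_n=f(\theta_n+\cdot)-f(\theta_n)$ and $G_n=\nabla f_n$.

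In the uniform case, pass to a subsequence by the Arzelà–Ascoli theorem. In both cases, $f_n$ then converges to a Lipschitz function $f_\infty$ with gradient $G_\infty$. For almost every $z$, we have $G_n(z_n)\to G_\infty(z)$ whenever $z_n\to z$.

Let $P$ have density proportional to $e^{f_\infty(x)-\|x\|^2/2}$. Dominated convergence gives $\mathcal R(\theta_n)\to\int\|x\|^2dP$. Choose $i_n$ with $\mu_ni_n\to\infty$ and with $E\|x_{k,i_n}\|^2$ within $1/n$ of its limit superior. By the moment bounds, it suffices to show that $x_{k,i_n}$ converges in law to $P$ along a subsequence.

**Tightness.** Let $D_i$ be the sum on the right of (13) with $F=G_n$. By (10), (12) and (13),

$$x_{l,i}=y_i+D_i+o(1)\quad\text{in }L^q,\text{ uniformly for }i\ge i_n/2.\tag{25}$$

We have $\|D_i-D_j\|_{L^4}\le C\mu|i-j|$ and $\|y_i-y_j\|_{L^4}\le C\sqrt{\mu|i-j|}$. By Kolmogorov's criterion, their linear interpolations in the time $\tau=\mu(i-i_n)$ are tight. Let $(Y,D)$ be a limit process on $\mathbb R$, and put $X=Y+D$. Then $\sup_\tau E\|X(\tau)\|^2<\infty$.

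**The noise.** Condition on all regressors and on the past noise. Future increments of the partial sums of $\sqrt{\mu/T}\sum_lp_lu_{l,t}^Tv_l(t)$ are then centered Gaussian. By ergodicity and Assumption 3, their covariance per unit of $\tau$ tends in probability to $2R$. Hence $dY=-RY\,d\tau+dB$, where $B$ is a Brownian motion with covariance $2R$ whose increments are independent of the past of $(Y,D)$.

**The drift.** The increment of $D+R\int D\,d\tau$ over an interval is the limit of the corresponding sums

$$\mu\sum_t\sum_lp_lK_{l,t}G_n(x_{l,t-1}).\tag{26}$$

By the ergodic theorem, this increment is bounded by a constant times the length of the interval. Thus $X$ is an Ornstein–Uhlenbeck process with an additional bounded adapted drift. By Girsanov's theorem, each $X(\tau)$ has a density.

Let $G^\varepsilon$ be a mollification of $G_\infty$. By the extended continuous mapping theorem, replacing $G_n$ by $G^\varepsilon$ in (26) causes an asymptotic $L^1$ error of at most

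$$C\int\|(G_\infty-G^\varepsilon)(X(\tau))\|_{L^2}\,d\tau .$$

This tends to zero with $\varepsilon$, because $X(\tau)$ has a density. For the Lipschitz map $G^\varepsilon$, (25) and Lemma 2 identify the limit of the sums as $\int RG^\varepsilon(X)\,d\tau$. Therefore

$$dX=-R\big(X-\nabla f_\infty(X)\big)d\tau+dB .$$

**The limit law.** This Langevin equation is well posed in law by Girsanov's theorem. It leaves $P$ invariant: this is classical for smooth $f_\infty$, and it extends to Lipschitz $f_\infty$ by mollification and convergence of the Girsanov densities.

The function $\|x\|^2$ satisfies a geometric drift condition. Girsanov's theorem also gives a minorization of the unit-time transition kernel on every ball. By Harris's theorem [23], the law of the process converges to $P$ in total variation, uniformly over initial laws with a common second-moment bound. Starting $X$ at a time tending to $-\infty$ shows that $X(0)$ has law $P$. Together with (25), this completes the proof. ∎
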